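# Point-SAGA Is Accelerated by Inherent Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-SAGA is known to converge at an accelerated rate when every term of a finite sum is both smooth and strongly convex. We show that either assumption can be replaced by a quadratic growth condition on the problem as a whole, with no change to the algorithm or to the order of its rate. This covers rank-deficient least squares and support vector machines with the hinge loss. The bound applies to the last iterate, without restarts or averaging, and its exponent is tight up to a constant for every step size. The two assumptions cannot be relaxed simultaneously.

## Introduction

Many learning problems ask for a minimizer of an average of convex functions,
$$f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
Point-SAGA (Defazio, 2016) evaluates the proximal operator of one random term per step. If every term is $L$-smooth and $\mu$-strongly convex, it reaches accuracy $\epsilon$ in
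$$O\Big(\big(n+\sqrt{nL/\mu}\big)\log(1/\epsilon)\Big)$$
steps. For ill-conditioned problems this is optimal (Woodworth and Srebro, 2016).

Two common problems fall outside this guarantee. In unregularized least squares the terms are not strongly convex, and the curvature of $f$ comes from the data collectively. In a support vector machine the terms are not smooth. Defazio touches on both situations when discussing his experiments. He notes that SAGA (Defazio et al., 2014) benefits from *inherent* strong convexity, and that acceleration was not anticipated for the hinge loss.

We ask whether inherent curvature is enough to accelerate Point-SAGA. It is, in both situations. With smooth terms, quadratic growth of $f$ suffices. With strongly convex terms, quadratic growth of the dual objective suffices.

## 1 Algorithm

We use the minibatch form of Condat and Richtárik (2024), with batch size $s$, and put $m=n/s$. The original method has $s=1$ and $m=n$. For a table $g=(g_1,\dots,g_n)$ of vectors, $\bar g$ denotes the mean of its entries.

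> **Algorithm 1 (Point-SAGA).** Choose $\gamma>0$, any $x^0$ and any table $g^0$. At step $k+1$:
>
> 1. Draw a uniformly random set $J$ of $s$ indices, independently of the past.
> 2. For $j\in J$, compute $z_j^k=x^k+\gamma(g_j^k-\bar g^k)$ and $x_j^{k+1}=\operatorname{prox}_{\gamma f_j}(z_j^k)$.
> 3. Set $x^{k+1}=\frac1s\sum_{j\in J}x_j^{k+1}$, and $g_j^{k+1}=(z_j^k-x_j^{k+1})/\gamma$ for $j\in J$. Keep the other entries.

Each $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. A *solution* is a pair $(x^*,g^*)$ with $g_i^*\in\partial f_i(x^*)$ and $\sum_i g_i^*=0$. We assume that one exists.

The dual problem is to minimize $h(g)=\frac1n\sum_i f_i^*(g_i)$ over zero-sum tables. By the Fenchel–Young inequality, $f(x)+h(g)\ge0$ for such tables, with equality exactly at solutions. The solutions therefore form the product $X^*\times G^*$ of the primal and dual sets of minimizers.

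We consider two *termwise* conditions, required for all $i$, all $x$ and all solutions:
$$f_i(x)-f_i(x^*)-\langle g_i^*,x-x^*\rangle\ge\tfrac\mu2\|x-x^*\|^2,\tag{TC}$$
$$f_i(x)-f_i(x^*)-\langle g_i^*,x-x^*\rangle\le\tfrac L2\|x-x^*\|^2.\tag{TS}$$
They follow from strong convexity and from smoothness of the terms, respectively. Their weaker, *inherent* counterparts are
$$f(x)-f(x^*)\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2\quad\text{for all }x,\tag{IC}$$
$$h(g)-h(g^*)\ge\frac1{2L}\min_{g'\in G^*}\frac1n\sum_i\|g_i-g_i'\|^2\quad\text{for all zero-sum }g.\tag{IS}$$

Under (TS) and (IC), or under (TC) and (IS), we prove that the error halves every $O(\Lambda)$ steps, where
$$\Lambda=m(1+\gamma L)+\frac1{\gamma\mu}.$$
The step size $\gamma=1/\sqrt{m\mu L}$ gives $\Lambda=m+2\sqrt{mL/\mu}$. For $s=n$ the algorithm is Douglas–Rachford splitting in consensus form, so that method also obtains a $\sqrt{L/\mu}$ rate under either pair of conditions.

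## 2 Relation to other approaches

The accelerated bounds of Defazio (2016) and of Condat and Richtárik (2024) assume that each term is smooth and strongly convex. Condat et al. (2025) also allow the strong convexity to come from a separately handled function. For general non-smooth terms they obtain $O(1/k^2)$ with decreasing steps. Traoré et al. (2024) treat related proximal methods under a growth condition, with steps of order $1/L$ and unaccelerated rates. Alacaoglu et al. (2022) prove linear convergence of a related primal-dual method under metric subregularity.

These linear rates come from a contraction at every step. For the usual Lyapunov function $T^k$, defined in Theorem 4, that approach cannot give our result. Take $s=1$ and $f_i(x)=\frac L2\langle v_i,x\rangle^2$, with unit vectors $v_i$ spanning $\mathbb R^d$. Let $g^0=0$, and let $x^0$ be an eigenvector for the smallest eigenvalue $\mu$ of $\nabla^2f$. Then, for every $\gamma$,
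$$E\,T^1=\Big(1-\frac{2\gamma\mu}{(1+\gamma L)^2}\Big)T^0\ge\Big(1-\frac{\mu}{2L}\Big)T^0.$$

We show instead that, over many steps, error passes between the iterate and the table, so that damping one of them is enough. This is the principle of hypocoercivity (Villani, 2009). We control the sampling noise with resolvents, a device familiar from Kipnis and Varadhan (1986). The passage from summable errors to exponential decay goes back to Datko (1970).

### Accelerated methods under growth conditions

Other methods reach accelerated rates under growth conditions by restarting. Examples are accelerated variance reduction (Lan et al., 2019), accelerated coordinate descent (Fercoq and Qu, 2020) and averaged primal-dual methods (Applegate et al., 2023). Lan et al. need no restart if $f$ itself is strongly convex, and Aujol et al. (2024) avoid restarts for a full-gradient momentum method.

To our knowledge, Theorem 4 is the first bound of order $n+\sqrt{nL/\mu}$ under quadratic growth for a single-loop incremental method with a constant step and no restarts. It also needs smoothness only at the solutions. Under that weaker assumption, subgradient methods cannot match it (Section 5).

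## 3 Theory

### 3.1 Forecast bounds

Let $E_k$ denote expectation given the first $k$ batches. A *process* is a sequence $X=(X^k)_{k\ge0}$ of random vectors such that $X^k$ is determined by those batches and $\sup_kE\|X^k\|^2<\infty$. Its increment, its drift and its *forecast* at range $\tau\ge0$ are
$$(\Delta X)^k=X^{k+1}-X^k,\qquad(\mathcal AX)^k=E_k(\Delta X)^k,\qquad (X^{(\tau)})^k=\sum_{l\ge0}\frac{\tau^l}{(1+\tau)^{l+1}}E_kX^{k+l}.$$
In particular $X^{(0)}=X$. For a finite horizon $K$, write
$$[X,Y]=\sum_{k<K}E\langle X^k,Y^k\rangle,\qquad |X|^2=\sum_{k\ge0}E\|X^k\|^2.$$
All bounds on $[\cdot,\cdot]$ will be uniform in $K$. The next two propositions and Lemma 3 are proved in Appendix B.

**Proposition 1 (Forecasts).** *Forecasting is linear, commutes with $\mathcal A$, and satisfies*
$$\tau\mathcal AX^{(\tau)}=X^{(\tau)}-X.\tag{1}$$
*For any closed convex $\Phi\ge0$, replacing $X$ by $X^{(\tau)}$ increases neither $\sum_kE\Phi(X^k)$ nor $\sup_kE\Phi(X^k)$. In particular $|X^{(\tau)}|\le|X|$, and $|\mathcal AX^{(\tau)}|\le2|X|/\tau$ for $\tau>0$.*

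**Proposition 2 (Summation by parts).** *If $E\|X^k\|^2\le1$ and $E\|Y^k\|^2\le1$ for all $k$, then*
$$[\mathcal AX,Y]\le2+|X|\,|\mathcal AY|+|\Delta X|\,|\Delta Y|,\tag{2}$$
$$[\Delta X,\Delta X]\le1-2[\mathcal AX,X],\tag{3}$$
$$[X-X^{(\tau)},X^{(\tau)}]\ge-\tau/2.\tag{4}$$

### 3.2 Notation

We give tables the inner product $\langle a,b\rangle=\frac mn\sum_i\langle a_i,b_i\rangle$. Fix a solution $(x^*,g^*)$. We define $z_i^k$ and $x_i^{k+1}$ by the formulas of Algorithm 1 for every $i$, whether or not it is sampled, and we usually omit the index $k$.

| Symbol | Definition | Meaning |
|---|---|---|
| $e$ | $x^k-x^*$ | Iterate error |
| $a_i$ | $\gamma(g_i^k-g_i^*)$ | Table error |
| $y_i$ | $x_i^{k+1}-x^*$ | Error of the output of term $i$ |
| $b_i$ | $z_i^k-x_i^{k+1}-\gamma g_i^*$ | New value of $a_i$ if $i$ is sampled |
| $u$ | $e-\bar a$ | Common part of the proximal inputs |

Since $y_i+b_i=u+a_i$, and each index is sampled with probability $1/m$,
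$$\mathcal Ae=-\bar b,\qquad b=a+m\mathcal Aa,\qquad y_i=u-m\mathcal Aa_i.\tag{5}$$
By Proposition 1, the forecasts at any range satisfy the same identities.

Let $F_i(v)=\gamma\big(f_i(x^*+v)-f_i(x^*)-\langle g_i^*,v\rangle\big)$. Both $F_i$ and its conjugate $F_i^*$ are nonnegative and vanish at $0$. For tables, put $F(y)=\frac1n\sum_iF_i(y_i)$ and $F^*(b)=\frac1n\sum_iF_i^*(b_i)$. Any two tables $b',y'$ satisfy the Fenchel–Young inequality
$$\tfrac1m\langle b',y'\rangle\le F(y')+F^*(b').\tag{6}$$

**Lemma 3 (Energy inequality).** *For every $\gamma>0$,*
$$E_k\big(\|e^{k+1}\|^2+\|a^{k+1}\|^2\big)\le\|e^k\|^2+\|a^k\|^2-2F(y^k)-2F^*(b^k)-\|\bar a^k\|^2.$$

This is the calculation behind the earlier analyses of Point-SAGA, with the curvature assumptions left out. The form of the Lyapunov function is due to Hofmann et al. (2015).

### 3.3 Main result

**Theorem 4 (Acceleration from inherent curvature).** *Assume (TS) and (IC), or assume (TC) and (IS). Define*
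$$T^k=\operatorname{dist}(x^k,X^*)^2+\frac{\gamma^2}{s}\min_{g'\in G^*}\sum_i\|g_i^k-g_i'\|^2.$$
*For every step size, batch size and initialization,*
$$E\,T^k\le2\exp\Big(-\frac{k}{1000\,\Lambda}\Big)T^0,\qquad\Lambda=m(1+\gamma L)+\frac1{\gamma\mu}.$$

**Proof.** We will show that, from every initial state,
$$\sum_{k\ge0}E\,T^k\le325\,\Lambda\,T^0.\tag{7}$$
This suffices. Lemma 3, applied at the solution attaining $T^k$, shows that $E\,T^k$ is nonincreasing. So (7) gives $E\,T^k\le T^0/2$ at $k=\lfloor650\Lambda\rfloor$. By the Markov property, the same halving occurs over each later block of that length, which gives the theorem.

To prove (7), fix the solution attaining $T^0$. The case $T^0=0$ is immediate. Otherwise we may assume $T^0=1$, because replacing $f_i(x)$ by $t^{-2}f_i(tx)$ rescales the iteration and preserves $\gamma$, $\mu$ and $L$. Lemma 3 then gives
$$\sup_kE\big(\|e^k\|^2+\|a^k\|^2\big)\le1,\qquad\sum_kE\big(F(y^k)+F^*(b^k)\big)\le\tfrac12,\qquad|\bar a|\le1.\tag{8}$$
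In each case below, the termwise condition bounds one of the two errors. We show that the other error is close to its forecast, and then that the forecast is close to the solution set.

**Case 1: (TS) and (IC).** Put $N=m(1+\gamma L)$ and $M=\sqrt{mN}$, so that $m\le M\le N$.

*The table error is summable.* Conjugating (TS) gives $F^*(b)\ge\|b\|^2/(2m\gamma L)$, so $|b|^2\le m\gamma L$ by (8). Summing
$$E\|a^{k+1}\|^2=(1-\tfrac1m)E\|a^k\|^2+\tfrac1mE\|b^k\|^2$$
gives $|a|^2\le m+|b|^2\le N$, and hence $|b-a|^2\le4N$. Using (5) and Proposition 1,
$$|\mathcal Aa^{(\tau)}|\le\frac{2\sqrt N}{\max(\tau,m)},\qquad|\Delta a|^2=\frac{|b-a|^2}{m}\le\frac{4N}m.\tag{9}$$
For $\sigma\ge m$, the identity $-\mathcal Ae^{(\sigma)}=\bar a^{(\sigma)}+m\mathcal A\bar a^{(\sigma)}$ and the bound $|\bar a|\le1$ give $|\mathcal Ae^{(\sigma)}|\le3$.

*An inequality between two ranges.* By (6), (8) and Proposition 1, we have $\frac1m[b^{(\sigma)},y^{(\tau)}]\le\frac12$. By (5), the left side equals
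$$-[\mathcal Ae^{(\sigma)},e^{(\tau)}]+[\mathcal Ae^{(\sigma)},\bar a^{(\tau)}]-[a^{(\sigma)},\mathcal Aa^{(\tau)}]-m[\mathcal Aa^{(\sigma)},\mathcal Aa^{(\tau)}].$$
Apply Cauchy–Schwarz to the second and fourth terms. For $\sigma\ge m$ and $\tau\ge0$, this gives
$$-[\mathcal Ae^{(\sigma)},e^{(\tau)}]-[a^{(\sigma)},\mathcal Aa^{(\tau)}]\le\frac72+\frac{4mN}{\sigma\max(\tau,m)}.\tag{10}$$

*Long forecasts carry little noise.* Take $\sigma=\tau\ge M$ in (10). The right side is at most $15/2$. The left side is $-[\mathcal AX,X]$ for the joint process $X=(e^{(\sigma)},a^{(\sigma)})$. So (3) gives
$$|\Delta a^{(\sigma)}|\le4\qquad(\sigma\ge M).\tag{11}$$

*The iterate is close to its forecast.* Let $M\le\sigma\le N$. By (2), (9) and (11),
$$[a^{(\sigma)},\mathcal Aa^{(\tau)}]\le2+2N/\sigma+4|\Delta a^{(\tau)}|.$$
Insert this in (10), multiply by $\sigma$, and use (1). We obtain
$$[e-e^{(\sigma)},e^{(\tau)}]\le\tfrac{23}2N+4\sigma|\Delta a^{(\tau)}|.$$
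Combining this with (4),
$$[e-e^{(\sigma)},\,e^{(\tau)}-e^{(\sigma)}]\le12N+4\sigma|\Delta a^{(\tau)}|.\tag{12}$$

Using (12) directly with $(\sigma,\tau)=(N,0)$ would lose a factor $\sqrt{N/m}$, so we pass through the range $M$. The choice $(M,0)$, with (9), gives $|e-e^{(M)}|^2\le20N$. For the choice $(N,M)$, the right side of (12) is at most $28N$ by (11). Thus $\rho^2=[e-e^{(N)},e-e^{(N)}]$ satisfies
$$\rho^2\le[e-e^{(N)},e-e^{(M)}]+28N\le\tfrac12\rho^2+38N.$$
Letting $K\to\infty$,
$$|e-e^{(N)}|^2\le76N.\tag{13}$$

*The forecast is close to $X^*$.* At a given step, let $\pi$ be the projection of $u^{(N)}$ onto $X^*-x^*$, and let $\delta=\|u^{(N)}-\pi\|$. The midpoint $w=(u^{(N)}+\pi)/2$ has distance $\delta/2$ from that set. By (5), for every $i$,
$$w=\tfrac12y_i^{(N)}+\tfrac12\big(\pi+m\mathcal Aa_i^{(N)}\big).$$
Condition (TS) at the solution $(x^*+\pi,g^*)$ says that $F_i(\pi+v)\le\frac{\gamma L}2\|v\|^2$. By (IC) and convexity,
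$$\frac{\gamma\mu}8\delta^2\le\frac1n\sum_iF_i(w)\le\frac12F(y^{(N)})+\frac{m\gamma L}4\|\mathcal Aa^{(N)}\|^2.$$
By (8) and (9), the expectations of the right side sum over $k$ to at most $\frac14+m\gamma L/N\le\frac54$. Hence $|\delta|^2\le10/(\gamma\mu)$.

Finally, $\operatorname{dist}(x^k,X^*)\le\|e-e^{(N)}\|+\|\bar a^{(N)}\|+\delta$. Therefore
$$\sum_kE\,T^k\le3\Big(76N+1+\frac{10}{\gamma\mu}\Big)+|a|^2\le232\,\Lambda.$$

**Case 2: (TC) and (IS).** Now put $N=m+1/(\gamma\mu)$.

*The iterate error is summable.* By (TC) and Jensen's inequality, $F(y^k)\ge\frac{\gamma\mu}2E_k\|e^{k+1}\|^2$. Then (8), Proposition 1 and (3) give, in turn,
$$|e|^2\le N,\qquad|\mathcal Ae^{(N)}|\le2/\sqrt N,\qquad|\Delta e^{(N)}|^2\le5.\tag{14}$$

*Separating the initial table.* Write $a=c+r$, where $r_i^k=a_i^0$ if entry $i$ has not yet been overwritten, and $r_i^k=0$ otherwise. Then $\|r^k\|\le\|a^k\|$ and $|r|^2=m\|a^0\|^2$. Each $c_i$ starts at $0$ and is replaced by $b_i$ with probability $1/m$ at each step, so
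$$\sum_kE\,F^*(c^k)\le\sum_kE\,F^*(b^k).\tag{15}$$

Let $p=e+m\bar c$. From $y_j+b_j-a_j=e-\bar a$ we get
$$\Delta p=-\bar a+\frac1s\sum_{j\in J}r_j,\qquad\mathcal Ap=-\bar c=\frac{e-p}m.\tag{16}$$
The batch average in (16) has conditional second moment at most $\|r\|^2/m$. It follows that $|\Delta p|\le2$, and that
$$E\|p^{k+1}\|^2\le(1-\tfrac1m)E\|p^k\|^2+\tfrac1mE\big(\|e^k\|^2+\|r^k\|^2\big).$$
Since $p^0=e^0$, this recursion gives $E\|p^k\|^2\le1$ and $|p|^2\le m\|e^0\|^2+|e|^2+|r|^2\le2N$.

*The table is close to its forecast.* By (6), (8), (15) and Proposition 1, we have $\frac1m[c,y^{(N)}]\le\frac12$. Expanding with (1), (5) and (16),
$$\frac1N[c,a-a^{(N)}]\le\frac12+[\mathcal Ap,e^{(N)}]-[\mathcal Ap,\bar a^{(N)}].$$
The last term is at most $|\Delta p|\,|\bar a|\le2$ in absolute value. By (2) and (14),
$$[\mathcal Ap,e^{(N)}]\le2+2\sqrt2+2\sqrt5\le\tfrac{19}2.$$
Thus $[c,a-a^{(N)}]\le12N$. Put $\rho^2=[a-a^{(N)},a-a^{(N)}]$. Writing its first argument as $r+c-a^{(N)}$ and using (4),
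$$\rho^2\le\sqrt N\rho+12N+\tfrac12N\le\tfrac12\rho^2+13N.$$
So $|a-a^{(N)}|^2\le26N$. By (1) and (5), $a-b^{(N)}=(1+m/N)(a-a^{(N)})$. Hence
$$|a-b^{(N)}|^2\le104N,\qquad|\bar b^{(N)}|^2=|\mathcal Ae^{(N)}|^2\le4/N.\tag{17}$$

*The forecast is close to $G^*$.* Let $q$ be the zero-sum table with entries $q_i=b_i^{(N)}-\bar b^{(N)}$. Let $\pi$ be its projection onto $\gamma(G^*-g^*)$, and let $\delta=\|q-\pi\|$. The midpoint $w=(q+\pi)/2$ is zero-sum and has distance $\delta/2$ from that set. Its entries are
$$w_i=\tfrac12b_i^{(N)}+\tfrac12\big(\pi_i-\bar b^{(N)}\big).$$
Condition (TC) at the solution $(x^*,g^*+\pi/\gamma)$ reads $F_i(v)-\langle\pi_i,v\rangle\ge\frac{\gamma\mu}2\|v\|^2$. Conjugating gives $F_i^*(\pi_i+v)\le\|v\|^2/(2\gamma\mu)$. Also $F^*(w)=\gamma\big(h(g^*+w/\gamma)-h(g^*)\big)$, because $w$ is zero-sum. By (IS) and convexity,
$$\frac{\delta^2}{8m\gamma L}\le F^*(w)\le\frac12F^*(b^{(N)})+\frac{\|\bar b^{(N)}\|^2}{4\gamma\mu}.$$
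By (8) and (17), the expectations of the right side sum to at most $\frac14+1/(\gamma\mu N)\le\frac54$. Hence $|\delta|^2\le10m\gamma L$.

Finally, $|b^{(N)}-q|^2=m|\bar b^{(N)}|^2\le4$. The triangle inequality gives
$$\sum_kE\,T^k\le|e|^2+3\big(104N+4+10m\gamma L\big)\le325\,\Lambda.$$
This proves (7) in both cases. ∎

**Corollary 5 (Smooth case).** *Let each $f_i$ be convex and $L$-smooth, and let $f$ satisfy (IC). Take $s=1$ and $g_i^0=\nabla f_i(x^0)$. With $\gamma=1/\sqrt{n\mu L}$, or with the step size of Defazio (2016),*
$$E\operatorname{dist}(x^k,X^*)^2\le2\,\frac{\mu+L}{\mu}\exp\Big(-\frac{k}{2000\,(n+\sqrt{nL/\mu})}\Big)\operatorname{dist}(x^0,X^*)^2.$$

**Proof.** Defazio's step size solves $1/(\gamma\mu)=n\gamma L+n-1$. Both choices therefore satisfy $\gamma\le1/\sqrt{n\mu L}$ and $\Lambda\le2n(1+\gamma L)$. Smoothness gives $T^0\le(1+n\gamma^2L^2)\operatorname{dist}(x^0,X^*)^2$. ∎

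For least squares, $\mu$ is the smallest nonzero eigenvalue of $\nabla^2f$.

**Corollary 6 (Non-smooth case).** *Let $f_i=\ell_i+\frac\mu2\|\cdot\|^2$, with $\ell_i:\mathbb R^d\to\mathbb R$ convex. Suppose that the objective of dual coordinate ascent (Shalev-Shwartz and Zhang, 2013), written as*
$$D(v)=\frac1n\sum_i\ell_i^*(v_i)+\frac{\|\bar v\|^2}{2\mu},$$
*satisfies*
$$D(v)-\min D\ge\frac1{2L_0}\min_{v'\in\arg\min D}\frac1n\sum_i\|v_i-v_i'\|^2.\tag{18}$$
*Then Theorem 4 holds with $L=L_0+\mu$. With $s=1$ and $\gamma=1/\sqrt{n\mu L}$, Point-SAGA needs $O\big((n+\sqrt{nL_0/\mu})\log(1/\epsilon)\big)$ steps. For the hinge loss, (18) always holds with some finite $L_0$.*

The proof is in Appendix A. The constant $L_0$ depends on the data and can be large. Under the same condition, the standard bound for unaccelerated coordinate ascent has the factor $n+L_0/\mu$.

## 4 Implementation

Forecasts appear only in the proof, so existing implementations need no change.

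**Step size.** Every $\gamma>0$ converges linearly. The best value depends on the inherent constant, which the algorithm does not estimate. Changing $\gamma$ by a factor of two changes $\Lambda$ by at most a factor of two, so a grid of powers of two contains a nearly optimal step.

**Initialization.** The table $g^0$ is arbitrary. In particular, the theorem covers the practical choice $g^0=0$.

## 5 Examples

We give three examples that mark the limits of Theorem 4, in place of numerical experiments.

**The rate is tight for every step size.** Let $n\ge2$, $\mu\le L$ and $f_i(x)=\frac\mu2x_1^2+\frac L2x_2^2$. All four conditions hold. In a coordinate with curvature $\lambda$, each step multiplies $Ee$ by $1/(1+\gamma\lambda)$, and multiplies $E(a_i-\bar a)$ by $1-1/(m(1+\gamma\lambda))$.

Start either with only an iterate error in the first coordinate, or with only a zero-sum table error in the second. The larger of the two resulting factors is at least $1-2/\Lambda>0$. By Jensen's inequality, one of these starts has
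$$E\,T^k\ge(1-2/\Lambda)^{2k}\,T^0.$$

**One termwise condition is needed.** Fix $n\ge2$, $\mu$, $L$ and a horizon $k$, and let $\theta=1/(2(k+m))$. Put $v_1=(\theta,1)$ and $v_2=(-\theta,1)$. Let $f_i(x)=\frac{n\mu}{2\theta^2}\langle v_i,x\rangle^2$ for $i=1,2$, and let the other terms vanish. Then (IC) holds. So does (IS), because the only zero-sum table with finite $h$ is $0$.

Start from $x^0=(1,0)$ and $g^0=0$. Identity (16), whose derivation used no curvature assumption, gives
$$x^k=x^0-\sum_{l<k}\bar a^l-m\bar a^k.$$
Each nonzero $a_i$ is a multiple of $v_i$. By (8), the first coordinate of each $\bar a^l$ therefore has expected absolute value at most $\theta$. The first coordinate of $Ex^k$ is thus at least $1/2$, and $E\,T^k\ge T^0/4$ for every $\gamma$. So (IC) and (IS) together imply no rate in terms of $n$, $\mu$ and $L$.

**Subgradients are not enough.** This function is taken from Goujaud et al. (2022). Let every term equal $\frac L2\|x-\mathbf 1\|_\infty^2$ on $\mathbb R^d$, with $d=\lfloor L/\mu\rfloor$. Then (TS) and (IC) hold.

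A subgradient oracle can always return a multiple of a coordinate vector. A method that starts at $0$ and stays in the span of the returned vectors has $\|x^k-x^*\|^2\ge d-k$. It needs $\Omega(L/\mu)$ calls, with or without restarts, on a class where Point-SAGA needs $O(n+\sqrt{nL/\mu})$ steps per halving.

## References

- A. Alacaoglu, O. Fercoq and V. Cevher. On the convergence of stochastic primal-dual hybrid gradient. *SIAM J. Optim.*, 2022.
- D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.
- J.-F. Aujol, C. Dossal, H. Labarrière and A. Rondepierre. Heavy ball momentum for non-strongly convex optimization. Preprint, 2024.
- L. Condat, E. Gasanov and P. Richtárik. The stochastic multi-proximal method for nonsmooth optimization. arXiv:2505.12409, 2025.
- L. Condat and P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.
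- R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. *J. Math. Anal. Appl.*, 1970.
- A. Defazio. A simple practical accelerated method for finite sums. *NIPS*, 2016.
- A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.
- O. Fercoq and Z. Qu. Restarting the accelerated coordinate descent method with a rough strong convexity estimate. *Comput. Optim. Appl.*, 2020.
- B. Goujaud, A. Taylor and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. Preprint, 2022.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. *NIPS*, 2015.
- C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 1986.
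- G. Lan, Z. Li and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. *NeurIPS*, 2019.
- S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.
- C. Traoré, V. Apidopoulos, S. Salzo and S. Villa. Variance reduction techniques for stochastic proximal point algorithms. *J. Optim. Theory Appl.*, 2024.
- C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.*, 2009.
- P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *JMLR*, 2014.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

## A Regularized losses

**Proof of Corollary 6.** Strong convexity of the terms gives (TC). To check (IS), recall that
$$f_i^*(g_i)=\min_{v_i}\Big\{\ell_i^*(v_i)+\frac{\|g_i-v_i\|^2}{2\mu}\Big\}.$$
For zero-sum $g$, splitting $g-v$ into its mean and its centered part gives
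$$h(g)=\min_v\Big\{D(v)+\frac1{2\mu n}\sum_i\|g_i-(v_i-\bar v)\|^2\Big\}.$$
Hence $h(g^*)=\min D$, and centering any minimizer of $D$ produces an element of $G^*$.

Take $v$ attaining the minimum above. Measure distances between tables in root mean square. Let $A$ be the distance from $v$ to $\arg\min D$, and let $B$ be the distance from $g$ to the centered $v$. Centering is nonexpansive, so $g$ is within $A+B$ of $G^*$. By (18) and Cauchy–Schwarz,
$$h(g)-h(g^*)\ge\frac{A^2}{2L_0}+\frac{B^2}{2\mu}\ge\frac{(A+B)^2}{2(L_0+\mu)}.$$
This is (IS) with $L=L_0+\mu$.

**Hinge loss.** Error bounds for this dual are well known (Wang and Lin, 2014), and we recall the argument. Let $\ell_i(x)=\max\{0,1-\langle w_i,x\rangle\}$. Then $D$ is finite only at tables $v_i=-\alpha_iw_i$ with $\alpha\in[0,1]^n$, where we fix $\alpha_i=1$ if $w_i=0$. There it equals $-\bar\alpha+\|\bar v\|^2/(2\mu)$.

Expanding about a minimizer $v^*$,
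$$D(v)-\min D=\lambda(\alpha)+\frac{\|\bar v-\bar v^*\|^2}{2\mu},$$
where $\lambda$ is affine, and is nonnegative and bounded on the feasible box. The gap is therefore at least a positive multiple of $\lambda(\alpha)^2+\|\bar v-\bar v^*\|^2$.

The minimizers are the points of the box that satisfy the linear equations $\lambda(\alpha)=0$ and $\bar v=\bar v^*$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Since $v$ is linear in $\alpha$, (18) follows. ∎

## B Proofs

**Proof of Proposition 1.** The weights in the forecast are nonnegative and sum to one, so the series converges in mean square. Linearity is clear, and commutation with $\mathcal A$ follows from the tower property. Separating the term $l=0$ gives
$$(1+\tau)(X^{(\tau)})^k=X^k+\tau E_k(X^{(\tau)})^{k+1},$$
which is (1). By Jensen's inequality, $E\Phi((X^{(\tau)})^k)$ is at most the corresponding weighted average of the numbers $E\Phi(X^{k+l})$. Now sum over $k$, or take the supremum. ∎

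**Proof of Proposition 2.** Expand $\langle X^{k+1},Y^{k+1}\rangle-\langle X^k,Y^k\rangle$, take expectations and sum over $k<K$:
$$[\mathcal AX,Y]+[X,\mathcal AY]+[\Delta X,\Delta Y]=E\langle X^K,Y^K\rangle-E\langle X^0,Y^0\rangle.$$
The right side is at most $2$, and at most $1$ when $X=Y$. This gives (2) and (3). Applying (3) to $X^{(\tau)}$ gives $[\mathcal AX^{(\tau)},X^{(\tau)}]\le\frac12$, and (4) follows from (1). ∎

**Proof of Lemma 3.** Jensen's inequality and the sampling probabilities give
$$E_k\|e^{k+1}\|^2\le\frac1n\sum_i\|y_i\|^2,\qquad E_k\|a^{k+1}\|^2=\|a\|^2+\frac1n\sum_i\big(\|b_i\|^2-\|a_i\|^2\big).$$
Since $y_i+b_i=e+(a_i-\bar a)$,
$$\frac1n\sum_i\|y_i+b_i\|^2=\|e\|^2+\frac1n\sum_i\|a_i\|^2-\|\bar a\|^2.$$
The optimality condition of the proximal operator says that $b_i\in\partial F_i(y_i)$. Hence $\langle y_i,b_i\rangle=F_i(y_i)+F_i^*(b_i)$. Expanding the square and combining the displays proves the lemma. ∎
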